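# Reasoning with Sigma-Counts in Very Expressive Fuzzy Description Logics: A Dichotomy for Two-Way Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical way to count a fuzzy set is to add up its membership degrees. Decision procedures for expressive fuzzy Description Logics (DLs) avoid this *sigma-count* and use number restrictions that only compare degrees. We add sigma-counts to fuzzy $\mathcal{SHIQ}$ with the minimum, maximum and Kleene–Dienes operators, and determine exactly when reasoning stays decidable. We work with witnessed models and graded Kleene–Dienes inclusions. Counts range over simple roles, may be qualified by crisp classes, and are two-way: the inverse of a counted role can also be counted. The answer is a linear-algebraic condition on the counts and the role hierarchy, which we call *balance*. For every balanced counting signature, consistency and entailment of assertions are ExpTime-complete, as in the crisp logic. For every other signature, consistency is undecidable, even without a TBox. In particular, unqualified sigma-counts are decidable exactly when the hierarchy, restricted to the counted roles, connects no three inequivalent roles.

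## 1. Introduction

Fuzzy DLs let objects belong to concepts, and be related by roles, to a degree. It is then no longer obvious how the successors of an object should be counted. Under the usual semantics, someone with ten acquaintances, each a friend to degree 0.3, has "at least two friends" to degree 0.3. So does someone with only two such acquaintances. The *sigma-count* (De Luca & Termini, 1972; Zadeh, 1983) separates these cases by adding the degrees. It was the semantics of number restrictions in the earliest fuzzy DL (Yen & Bonissone, 1990; Yen, 1991).

Consider, for example, a role $\mathsf{worksOn}$ whose degree measures the involvement of an employee in a project. We may require that the degrees of every employee add up to at most 1, and that those of every project add up to at least 2.5. It follows that nobody works on three projects that have three members each. We may also introduce a sub-role $\mathsf{leads}$, and require that its degrees add up to 1 for every project. Such knowledge uses sums in both directions of a role and at several levels of a role hierarchy.

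Stoilos, Stamou, Pan, Tzouvaras and Horrocks (2007) proved the decidability of $\mathrm f_{KD}$-$\mathcal{SHIN}$, a fuzzy DL with transitive and inverse roles, role hierarchies and number restrictions. Their algorithm rests on two facts. Only the degrees in the input and their complements matter, and a number restriction is checked by counting the neighbours above a threshold. They end by warning that counting may break down under other operators. For sigma-counts both facts fail. Moreover, the degree of an edge now occurs in a sum at each of its ends, so linear constraints travel arbitrarily far through a model. Arithmetic on degrees is the usual source of undecidability in fuzzy DLs (Borgwardt, Distel, & Peñaloza, 2015), and one might expect the same here.

We show that a substantial part of sigma-counting costs nothing in worst-case complexity, and we find where that part ends. A *counting signature* lists the sums that may be used and the inclusions between the summed roles. It is *balanced*, roughly, if holding some sums fixed never forces two degrees to change at different nonzero rates. We prove the following.

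- Over a balanced signature, consistency and entailment of assertions are ExpTime-complete, and every consistent knowledge base has a model with finitely many degrees (Theorem 5.8).
- Over any other signature, consistency is undecidable, even with an empty TBox (Theorem 6.5).

Thus $\mathsf{leads}\sqsubseteq\mathsf{worksOn}$ is harmless, while a third summed role above $\mathsf{worksOn}$ makes reasoning undecidable. Similarly, a single role may be summed over all classes of two taxonomies, but not over three independent classes.

These results concern witnessed models and the Kleene–Dienes reading of general inclusions. Sums are over simple roles, are qualified by crisp classes, and are available in both directions. Nominals and pointwise general inclusions are not covered.

Section 2 collects the known results that we use, and Section 3 defines the logic. Section 4 introduces balance and shows that balanced sums can be rounded. Section 5 gives the decision procedure and Section 6 the undecidability proof. Sections 7 and 8 discuss earlier work and open problems.

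## 2. Preliminaries

The *sigma-count* of a fuzzy set $F:X\to[0,1]$ is $\sum_x F(x)$, understood as the supremum of the finite partial sums. We write $\mathrm{ramp}(z)=\min(1,\max(0,z))$.

A family of sets is *laminar* if any two of its members are disjoint or nested.

**Lemma 2.1** (see Schrijver, 2003). *The incidence matrix of a union of two laminar families is totally unimodular. A polytope defined by integer bounds on the variables and on the rows of a totally unimodular matrix has integer vertices. Every nonzero vector of minimal support in the kernel of such a matrix is a multiple of a $\{0,\pm1\}$-vector.*

The next lemma combines determinization of Büchi automata (Piterman, 2007) with the solution of parity games (Zielonka, 1998).

**Lemma 2.2.** *Consider a two-player game on a graph of size $g$. Suppose that the infinite plays lost by the first player are recognized by a nondeterministic Büchi automaton with $k$ states. Then the first player's winning positions can be computed in time $(2g)^{\mathrm{poly}(k)}$, and she wins from them with a finite-memory strategy.*

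A *two-counter machine* has finitely many states. Each state halts, or increments a counter, or tests a counter for zero and decrements it if it is positive. It is undecidable whether such a machine halts when started with both counters at zero (Minsky, 1967).

## 3. The $\mathrm f_{KD}$-$\mathcal{SHIQ}$ DL with Sigma-Counts

A *role* is a role name or the inverse $R^-$ of one, with $R^{--}=R$. An *RBox* is a finite set of axioms $R\sqsubseteq S$ and $\mathsf{Trans}(R)$, which we take to be closed under inversion. We write $\sqsubseteq^*$ for the reflexive and transitive closure of $\sqsubseteq$. A role $R$ is *simple* if there is no $T\sqsubseteq^*R$ with $\mathsf{Trans}(T)$.

**Definition 3.1 (Counting Signature).** A *counting signature* $\Theta$ consists of

- a finite nonempty set $\mathbf S$ of *sorts*;
- a finite set of *counters* $(R,P)$, where $R$ is a role and $P\subseteq\mathbf S$ is called the *qualifier*;
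- a set of inclusions between the *counted roles*, that is, the roles that occur in counters.

We require counting to be two-way: if $R$ is counted, then $(R,\mathbf S)$ and $(R^-,\mathbf S)$ are counters.

Counted roles that include each other are identified. A *component* of $\Theta$ is a connected component of the graph that joins two counted roles when they are $\sqsubseteq^*$-comparable. The inverses of the roles in a component $\Gamma$ form a component $\Gamma^-$.

Sorts partition the domain. One may think of them as the Boolean combinations of some crisp concept names. If there is only one sort, the counts are *unqualified*.

An interpretation $\mathcal I$ has a nonempty domain and gives each element a sort. It maps individuals to elements, concept names to fuzzy sets, and role names to fuzzy relations, and $(R^-)^{\mathcal I}(x,y)=R^{\mathcal I}(y,x)$. The *count* of $\kappa=(R,P)$ at $x$ is
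$$\#\kappa(x)=\sum_{y\text{ of sort in }P}R^{\mathcal I}(x,y).$$
The concepts and their values are as follows.

| Concept | Value at $x$ |
|---|---|
| $\top$ | $1$ |
| concept name $A$ | $A^{\mathcal I}(x)$ |
| sort $c$ | $1$ if $x$ has sort $c$, and $0$ otherwise |
| $\neg C$ | $1-C^{\mathcal I}(x)$ |
| $C\sqcap D$ | $\min(C^{\mathcal I}(x),D^{\mathcal I}(x))$ |
| ${\ge}p\,R.C$ | $\sup_{y_1,\dots,y_p\text{ distinct}}\min_i\min(R^{\mathcal I}(x,y_i),C^{\mathcal I}(y_i))$ |
| $\Sigma_{\ge t}\kappa$ | $\mathrm{ramp}(\#\kappa(x)-t+1)$ |

Here $p\ge1$, the role $R$ is simple if $p\ge2$, and $t\ge0$ is rational. The last line is Yen's soft at-least restriction. We abbreviate
$$\exists R.C={\ge}1\,R.C,\qquad \forall R.C=\neg\exists R.\neg C,\qquad {\le}p\,R.C=\neg\,{\ge}(p{+}1)\,R.C,\qquad \Sigma_{\le t}\kappa=\neg\Sigma_{\ge t+1}\kappa.$$
We define $\sqcup$ by duality and omit the filler $\top$. The concept $\Sigma_{\ge t}\kappa$ has value 1 iff $\#\kappa\ge t$, and $\Sigma_{\le t}\kappa$ has value 1 iff $\#\kappa\le t$.

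**Definition 3.2 (Knowledge Base).** A *knowledge base* $\mathcal K$ over $\Theta$ has three parts.

- An RBox, in which the counted roles are simple and are ordered exactly as in $\Theta$. Role inclusions are read pointwise, and transitivity is sup-min transitivity.
- A finite TBox of *graded inclusions* $\langle C\sqsubseteq D\rangle\ge n$. Such an inclusion requires $\max(1-C^{\mathcal I}(x),D^{\mathcal I}(x))\ge n$ for all $x$.
- A finite ABox of assertions $(a:C)\bowtie n$, $(\langle a,b\rangle:R)\bowtie n$ and $a\ne b$, where ${\bowtie}\in\{\ge,>,\le,<\}$.

The degrees $n\in[0,1]$ are rational, and all numbers are written in binary.

Let $sub(\mathcal K)$ contain the subconcepts of $\mathcal K$, together with $\exists T.C$ for each subconcept $\exists R.C$ and each transitive $T\sqsubseteq^*R$. A model is *witnessed* if the suprema that define the concepts in $sub(\mathcal K)$ are attained. For $\Sigma_{\ge t}\kappa$, this means that a finite partial sum already gives its value. Like Stoilos et al. (2007), we call $\mathcal K$ *consistent* if it has a witnessed model. It *entails* an assertion if adding the opposite inequality makes it inconsistent.

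An interpretation is *finitely valued* if its concept and role names take finitely many values altogether. By induction, every concept then takes finitely many values, so the interpretation is witnessed.

We assume that $\mathcal K$ mentions an individual and that role assertions use only $\ge$ and $>$. This loses nothing: $(\langle a,b\rangle:R)\le n$ can be replaced by $(b:A)\ge1$ and $(a:\exists R.A)\le n$ with $A$ fresh, and likewise for $<$. Acyclic definitions can be treated as abbreviations, since our bounds depend only on the number of distinct subconcepts. So $\mathrm f_{KD}$-$\mathcal{SHIN}$ with unfoldable TBoxes is contained in the case without counters.

## 4. Sums of Degrees in Forest-Shaped Models

### 4.1 Balanced Signatures

Let $\Gamma$ be a component with at most two roles. We write a vector of $\mathbb R^\Gamma$ as $r$ if $\Gamma=\{R\}$, and as $(r,s)$ if $\Gamma=\{R,S\}$ with $R\sqsubseteq^*S$. The *forms* of $\Gamma$ are $r$ in the first case, and $r$, $s$ and $s-r$ in the second.

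A *profile* $w$ assigns a vector $w_c\in\mathbb R^\Gamma$ to each sort $c$. Its *entries* are the numbers $f(w_c)$, one for each form $f$ and sort $c$. For a counter $\kappa=(R,P)$ with $R\in\Gamma$, put $\kappa(w)=\sum_{c\in P}w_c(R)$.

Let $I$ be a set of counters of $\Gamma$, and consider the nonzero profiles $w$ with $\kappa(w)=0$ for all $\kappa\in I$. Such a profile is *$I$-elementary* if the set of positions of its nonzero entries is minimal among them. Equivalently, every profile annulled by $I$ that vanishes on the zero entries of $w$ is a multiple of $w$.

**Definition 4.1 (Balance).** A component is *balanced* if it has at most two roles and, for every $I$, the nonzero entries of each $I$-elementary profile have the same absolute value. A signature is balanced if all its components are.

There are finitely many elementary profiles up to scaling, so balance can be checked by linear algebra.

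**Lemma 4.2.**

1. *If an elementary profile is nonzero at only one sort, its nonzero entries have the same absolute value. Hence a signature with one sort is balanced iff every component has at most two roles.*
2. *A component $\{R\}$ is balanced if its qualifiers form a union of two laminar families.*
3. *A component $\{R\}$ is not balanced if it has three qualifiers whose eight Boolean cells are all nonempty.*

**Proof.** (1) This is trivial for one role. For two roles, if one of $r$, $s$, $s-r$ is zero, the other two have the same absolute value. If none is zero, no counter in $I$ involves that sort, and $(r,0)$ contradicts minimality.

(2) follows from Lemma 2.1.

(3) Take four sorts with membership patterns $110$, $011$, $101$ and $111$. Any three of these vectors are linearly independent, so the profile $(1,1,1,-2)$ is elementary for the three counters. ∎

For the rest of this section and in Section 5, $\Theta$ is a fixed balanced signature.

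### 4.2 Summation Trees

A *forest* is a locally finite graph that consists of finitely many *roots* and a tree growing from each root. Any two roots are adjacent, and each root is adjacent to itself. Every vertex has a sort.

A *weighting* assigns a degree $d(x,y,R)\in[0,1]$ to all adjacent $x,y$ and all counted $R$. It must satisfy $d(x,y,R)=d(y,x,R^-)$, and $d(x,y,R)\le d(x,y,S)$ whenever $R\sqsubseteq^*S$.

Fix an integer $B\ge1$. In a weighted forest, all counts are *truncated*: the count of $(R,P)$ at $x$ is the minimum of $B$ and the sum of $d(x,y,R)$ over the neighbours $y$ with sort in $P$.

We organize these sums into trees of bounded branching. For a tree edge $xy$ and a component $\Gamma$, let $d_\Gamma(xy)$ be the vector $(d(u,u',R))_{R\in\Gamma}$, where $u$ is the end of even depth and $u'$ is the other end. This vector contributes to the counters of $\Gamma$ at $u$ and to those of $\Gamma^-$ at $u'$. We call these vectors the *track* of $\Gamma$. Different tracks share no degrees and no counts. Each of the following nodes carries one *value* on each track, and truncation is coordinatewise.

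- Let $y_1,\dots,y_m$ be the children of $x$ of sort $c$. For $1\le j\le m+1$, the *list node* $(x,c,j)$ has value $\min(B,\sum_{i\ge j}d_\Gamma(xy_i))$. For $j\le m$, its successors are the edge node $(x,y_j)$ and the list node $(x,c,j+1)$. For $j=m+1$, it is a leaf.
- Let $y$ be a child of $x$, and let $c$ be the sort of $x$. The *edge node* $(x,y)$ has value $d_\Gamma(xy)$. Its successors are $(y,c,1)$ and the *total node* $(y)$. The value of $(y)$ is the truncated sum of the values of $(x,y)$ and $(y,c,1)$.
- The successors of $(y)$ are the nodes $(y,c',1)$ with $c'\ne c$. The values of $(y)$ and its successors form a profile $w$, and the counts at $y$ are the numbers $\min(B,\kappa(w))$.

The *summation trees* are the trees that start at the nodes $(a,c,1)$, where $a$ is a root.

### 4.3 Rounding

Let $N\ge1$ be an integer. The *$N$-regions* are the points of $\frac1N\mathbb Z\cap[0,B]$ and the open intervals between consecutive such points.

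The entries and counters of a component are linear functionals on its profiles. Finitely many bases can be chosen among them. Let $\Delta$ be a common denominator of all vectors in the corresponding dual bases, over all components. Put $\Lambda=\frac1{N\Delta}\mathbb Z$.

Two vectors of $[0,B]^\Gamma$ lie in the same *cell* if each form compares them in the same way with every element of $\Lambda$. A cell is a point, an open segment or an open triangle. The only points of $\Lambda^\Gamma$ in its closure are its vertices, which we call its *corners*.

Fix a track and a node. Suppose that cells are given for the node and its successors and, if it is a total node, that regions are given for its counts. The *local polytope* consists of the tuples of values that lie in the closures of these cells and satisfy the following.

- At the end of a list, the value is $0$.
- For a truncated sum $v=\min(B,u+u')$, we require $u(R)+u'(R)\ge B$ if $v(R)=B$ throughout the cell of $v$. Otherwise we require $v(R)=u(R)+u'(R)$.
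- At a total node, we require $\kappa(w)\ge B$ if the region of $\kappa$ is $\{B\}$. Otherwise $\kappa(w)$ must lie in the closure of its region.

On the local polytope, truncated sums are therefore computed correctly, and truncated counts are affine functions. A tuple is *exact* if its values and counts lie in the cells and regions themselves, not merely in their closures.

**Lemma 4.3.** *Every vertex of a local polytope is a tuple of corners. If a face $Q$ contains an exact tuple, then every corner of each of the given cells occurs in some vertex of $Q$.*

**Proof.** Multiply all values by $N\Delta$. For the first claim we must show that the vertices are integral.

Consider a truncated sum. The vector $v$ is an integral affine function of $u$ and $u'$, and the constraints are integer bounds on the forms of $u$, $u'$ and $u+u'$. For two roles, write $u$ and $u'$ in the coordinates $(r,s-r)$, as the rows of a $2\times2$ table. The bounded quantities are the four entries of the table, its row sums, its column sums and its total. These come from two laminar families, so Lemma 2.1 applies. For one role, the table has a single column.

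Consider a total node. The entries of the profile have integer bounds, and the counters have bounds in $\Delta\mathbb Z$. A vertex $z$ meets these bounds on some basis $G$ of functionals. If $(w^g)_{g\in G}$ is the dual basis, then
$$z=\sum_{g\in G}g(z)\,w^g .$$
When $g$ is a counter, $g(z)w^g$ is integral by the choice of $\Delta$. Suppose $g$ is an entry, and let $I$ be the set of counters in $G$. The profiles annulled by $G\setminus\{g\}$ are the multiples of $w^g$, so $w^g$ is $I$-elementary. One of its entries is 1. By balance, all its entries lie in $\{0,\pm1\}$. Hence $z$ is integral.

For the second claim, write the exact tuple as a convex combination of vertices of $Q$. Each of its values then becomes a convex combination of corners. That value lies in an open simplex, so every corner has positive weight. ∎

**Lemma 4.4 (Rounding).** *For every weighting of a forest and every $N$, there is a weighting with finitely many values in which every degree and every count lies in the closure of its original $N$-region.*

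**Proof.** Keep the degrees between roots. Treat each track of each summation tree separately, using the cells and regions of the given weighting. The given tuples are exact.

Choose a corner of the cell at the top of the tree. By Lemma 4.3, it extends to a vertex of the local polytope, and this assigns corners to the successors. Continuing downwards gives an assignment of corners that lies in all local polytopes.

Do this for each of the at most three corners at the top. Combine the resulting assignments, using the barycentric coordinates of the original top value as weights. By convexity, the combination lies in all local polytopes. It takes finitely many values, and it has the original value at the top.

Its values at edge nodes define the new weighting. Role inclusions are preserved, because $s-r\ge0$ holds on the closure of any cell on which it holds. Counts at roots are unchanged. All other counts, and all degrees, stay in the closures of their regions. ∎

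## 5. Reasoning over Balanced Signatures

### 5.1 Fuzzy Tableaux

Let $N$ be a common denominator of the numbers in $\mathcal K$. Let $B\ge1$ be an integer that is at least every bound $t$ in $\mathcal K$. Regions are linearly ordered. The map $z\mapsto1-z$ acts on the regions in $[0,1]$, and $z\mapsto\mathrm{ramp}(z-t+1)$ maps regions to regions. Truncation at $B$ does not change the value of any concept in $sub(\mathcal K)$.

**Definition 5.1 (Fuzzy Tableau).** A *tableau* for $\mathcal K$ is a labelled forest with a map from the individuals onto its roots. Each vertex $x$ has a region $\mathcal L(x,C)\subseteq[0,1]$ for each $C\in sub(\mathcal K)$, and a region $\mathcal L(x,\kappa)$ for each counter. Each ordered pair of adjacent vertices has a region $\mathcal E(x,y,R)\subseteq[0,1]$ for each role of $\mathcal K$ or $\Theta$ and for its inverse. The following must hold.

1. $\mathcal L(x,\top)=\{1\}$, and $\mathcal L(x,c)$ is $\{1\}$ or $\{0\}$ according to the sort of $x$. Moreover, $\mathcal L(x,\neg C)=1-\mathcal L(x,C)$, $\ \mathcal L(x,C\sqcap D)=\min(\mathcal L(x,C),\mathcal L(x,D))$, and $\mathcal L(x,\Sigma_{\ge t}\kappa)=\mathrm{ramp}(\mathcal L(x,\kappa)-t+1)$.
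2. $\mathcal E(x,y,R)=\mathcal E(y,x,R^-)$, and $\mathcal E(x,y,R)\le\mathcal E(x,y,S)$ if $R\sqsubseteq^*S$.
3. $\mathcal L(x,{\ge}p\,R.C)$ is the $p$-th largest of the regions $\min(\mathcal E(x,y,R),\mathcal L(y,C))$, where $y$ ranges over the neighbours of $x$. It is $\{0\}$ if there are fewer than $p$ neighbours.
4. If $\exists R.C\in sub(\mathcal K)$ and $T\sqsubseteq^*R$ is transitive, then $\min(\mathcal E(x,y,T),\mathcal L(y,\exists T.C))\le\mathcal L(x,\exists R.C)$.
5. The labels of all vertices satisfy the TBox, and the roots with their labels satisfy the ABox.

Property 4 is the propagation principle of Stoilos et al. (2007, Sections 4 and 6).

A weighting of a tableau is *exact* if every degree $d(x,y,R)$ lies in $\mathcal E(x,y,R)$ and every count lies in the corresponding $\mathcal L(x,\kappa)$. For $0\le\delta\le\frac1{2N}$, the *$\delta$-core* of a region $(\alpha,\alpha')$ is $[\alpha+\delta,\alpha'-\delta]$, and a point is its own core. A weighting is *$\delta$-correct* if all degrees and counts lie in the $\delta$-cores of their labels.

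**Lemma 5.2.** *Every witnessed model $\mathcal I$ of $\mathcal K$ yields a tableau with an exact weighting whose values are role degrees of $\mathcal I$.*

**Proof.** For each element $u$, choose a finite set $W(u)$ that contains witnesses for all concepts of $sub(\mathcal K)$ at $u$. The roots are the named elements. A root $u$ gets one child over each unnamed element of $W(u)$. Any other vertex, lying over $u$ and with its parent over $u'$, gets one child over each element of $W(u)\setminus\{u'\}$. So the neighbours of a vertex over $u$ lie over distinct elements, which include all of $W(u)$.

Copy sorts and degrees from $\mathcal I$. Label concepts and roles by the regions of their values in $\mathcal I$, and label counters by the regions of the counts in the forest.

Before truncation, a count in the forest lies between the partial sum over $W(u)$ and the full count in $\mathcal I$. It therefore gives each $\Sigma_{\ge t}\kappa\in sub(\mathcal K)$ its value in $\mathcal I$, and Property 1 follows. Property 3 holds because the witnesses are present. The other properties are inherited from $\mathcal I$. ∎

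**Lemma 5.3.** *A tableau with a $\delta$-correct weighting yields a model $\mathcal I$ of the RBox on its vertices, with the following properties. For $C\in sub(\mathcal K)$, the value $C^{\mathcal I}(x)$ lies in the $\delta$-core of $\mathcal L(x,C)$. For adjacent $x,y$, the degree $R^{\mathcal I}(x,y)$ is at least the lower end of the $\delta$-core of $\mathcal E(x,y,R)$. If the weighting has finitely many values, then $\mathcal I$ is finitely valued.*

**Proof.** Let $lo(\rho)$ and $up(\rho)$ be the ends of the core of a region $\rho$. Both maps are monotone, and $lo(1-\rho)=1-up(\rho)$. Put $A^{\mathcal I}(x)=lo(\mathcal L(x,A))$. For adjacent $x,y$, put
$$e_R(x,y)=\max\bigl(\{lo(\mathcal E(x,y,R))\}\cup\{d(x,y,S): S\sqsubseteq^*R,\ S\text{ counted}\}\bigr),$$
and let $e_R$ be 0 on all other pairs. On adjacent pairs, $e_R$ lies in the core of $\mathcal E(x,y,R)$. It respects inverses and inclusions, and it agrees with $d$ on counted roles.

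Let $R^{\mathcal I}$ be the maximum of $e_R$ and the sup-min transitive closures of all $e_T$ with $T\sqsubseteq^*R$ transitive. This satisfies the RBox, and $R^{\mathcal I}=e_R$ for simple $R$.

We prove the claim on concepts by induction. It is immediate for $\top$, sorts and concept names. The cases $\neg$, $\sqcap$ and ${\ge}p\,R.C$ with $R$ simple follow from Properties 1 and 3 and the stated properties of $lo$ and $up$. The case $\Sigma_{\ge t}\kappa$ follows from $\delta$-correctness.

It remains to consider $\exists R.C$ with $R$ not simple. Property 3 gives the lower bound, and the upper bound for single edges. Let $x=y_0,\dots,y_m$ be a path and let $T\sqsubseteq^*R$ be transitive. Properties 2–4, applied from the end of the path, give
$$\min\bigl(\mathcal E(y_0,y_1,T),\dots,\mathcal E(y_{m-1},y_m,T),\mathcal L(y_m,C)\bigr)\le\mathcal L(x,\exists R.C).$$
Applying $up$ gives the upper bound for this path.

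Finally, all nonzero values of concept and role names are values of $d$ or ends of cores. ∎

**Lemma 5.4.** *The following are equivalent.*

1. *$\mathcal K$ is consistent.*
2. *$\mathcal K$ has a finitely valued model.*
3. *Some tableau for $\mathcal K$ has an exact weighting with finitely many values.*
4. *Some tableau for $\mathcal K$ has a $\delta$-correct weighting for a rational $\delta>0$.*

**Proof.** (1)⇒(2). Take a witnessed model. Choose a multiple $N'$ of $N$ so large that each strict assertion holds on the whole closure of the $N'$-region of its value. Apply Lemma 5.2, Lemma 4.4 and then Lemma 5.3 with $\delta=0$, all with $N'$ in place of $N$. The result satisfies the strict assertions by the choice of $N'$. It satisfies the other axioms because non-strict bounds pass from a region to its closure.

(2)⇒(3) is Lemma 5.2.

(3)⇒(4) holds because finitely many degrees produce only finitely many truncated counts.

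(4)⇒(1). Apply Lemma 4.4 with a multiple $N'$ of $N$ such that $N'\delta$ is an integer. The new weighting is still $\delta$-correct, and it has finitely many values. Since $\delta>0$, each core is contained in its region. So Lemma 5.3 gives a finitely valued model, which is witnessed. ∎

The number $N'$ in the first step depends on the model, so Lemma 5.4 is not yet a decision procedure. Nor would it be enough to look for an exact weighting, as the next example shows.

**Example 5.5.** Let $R$ be symmetric, and consider an infinite binary tree in which the counts of $R$ are 2 and 1 on alternate levels. If a vertex with count 2 is entered with degree $v$, its two lower edges satisfy $(1-u_1)+(1-u_2)=v$. The four edges on the next level then have degrees that add up to $v$. So all degrees can lie in $(0,1)$, but their infimum is 0. Let $U$ be a transitive super-role of $R$. Although ${\ge}3\,R$ is then positive throughout the tree, the tree offers no positive bound for an assertion such as $(a:\forall U.{\ge}3\,R)>0$, when $U$ relates $a$ to all vertices to degree 1. ◇

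### 5.2 A Game for Constructing a Fuzzy Tableau

The *state* of a node of a summation tree records the following data.

- Its kind, its cell on each track, and the sort that it sums if it is a list or total node.
- The sort, the depth parity and the label $\mathcal L$ of the vertex $x$ to which it belongs. An edge node records these for both ends, together with $\mathcal E$.
- For a list or total node, two *tallies* for each ${\ge}p\,R.C\in sub(\mathcal K)$. Among the neighbours $y$ summed in the node, they count those for which $\min(\mathcal E(x,y,R),\mathcal L(y,C))$ is at least $\mathcal L(x,{\ge}p\,R.C)$, and those for which it is larger. Both are truncated at $p$.

We admit only states that satisfy Properties 1, 2 and 4 and the TBox. For edge nodes, we also require that the cells lie within the regions $\mathcal E$ and satisfy $r\le s$. There are exponentially many states.

A *rule* for a state specifies states for the successors and, for each track, a face of the local polytope that contains an exact tuple. The states must agree on shared data. The tallies must add up, starting from zero at the end of a list. At a total node they must confirm Property 3: fewer than $p$ neighbours exceed the label and, unless the label is $\{0\}$, at least $p$ reach it. There are exponentially many rules, and they can be listed by linear programming.

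For a nonempty set $V$ of corners of a cell, let $m_V$ be the sum of the barycentric coordinates that belong to $V$. Let $Q$ be the face that a rule selects on some track. Let $V$ be a set of corners at the node, and $V'$ a set of corners at one of its successors. We draw an *arc* from $V$ to $V'$ if $m_V\ge m_{V'}$ on $Q$. The arc is a *leak* if the two functions are not equal on all of $Q$.

**Definition 5.6 (Tableau Game).** In each round, Builder chooses a rule for the current state, and Spoiler chooses one of its successors. A player who cannot move loses. Builder loses an infinite play if it stays in list nodes from some point on, or if it carries an infinite path of arcs with infinitely many leaks. She wins all other infinite plays.

A cell has at most seven nonempty sets of corners. A Büchi automaton can guess a track and a path of arcs, or guess the point from which only list nodes occur. So Lemma 2.2 applies, with $k$ linear in the number of components.

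**Lemma 5.7.**

1. *In a tableau with an exact weighting that has finitely many values, every node has a winning state for Builder.*
2. *Given a winning state and any values in its cells, there is a tree of rules with values that starts from them and has the following properties. Its lists are finite, its tuples lie in the selected faces, and its degrees and counts lie in the $\delta$-cores of their regions for one $\delta>0$.*

**Proof.** (1) Builder follows the summation tree. On each track she selects the face that has the actual tuple in its relative interior. Lists are finite. Along a path of arcs, the actual value of $m_V$ never increases. It strictly decreases at every leak, because a nonnegative affine function that is not identically zero on a polytope is positive on its relative interior. The nodes carry finitely many values, so there are finitely many leaks.

(2) Unfold a finite-memory winning strategy into a tree. Its lists are finite, since the strategy is winning. Let $H$ be the number of pairs of a state and a memory value, and put $h=7H$.

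No path of arcs has more than $h$ leaks. Otherwise two leaks on it would start from the same state, memory value and set of corners. Spoiler could then repeat the part of the play between them forever, and win.

We assign values from the top down, separately on each track. Suppose that a node has barycentric coordinates $(q_i)$ and face $Q$. By Lemma 4.3, each corner $i$ occurs in some vertex of $Q$. Divide the weight $q_i$ equally among the vertices in which it occurs. The resulting point of $Q$ extends the value of the node, and it gives values to the successors.

Let $D$ bound the number of vertices of a local polytope. Take a nonempty set $V'$ of corners at a successor. Let $V$ consist of the corners at the node that occur, in some vertex of $Q$, together with a member of $V'$. By Lemma 4.3, $V$ is nonempty. We have $m_V\ge m_{V'}$ at every vertex of $Q$, so there is an arc from $V$ to $V'$. If the arc is not a leak, our values satisfy $m_{V'}=m_V$. If it is a leak, they still satisfy $m_{V'}\ge m_V/D$, by the equal division.

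Let $\mu>0$ be the least barycentric coordinate at the top. Following these arcs upwards shows that every barycentric coordinate in the tree is at least $\mu D^{-h}$. So every vertex of every selected face receives weight at least $\mu D^{-h-1}$.

The points of a face $Q$ obtained with such weights form a compact subset of its relative interior. All points of that interior are exact, because $Q$ contains an exact tuple. There are finitely many rules, so a single $\delta>0$ works. ∎

### 5.3 Decidability

The algorithm first solves the game. It then tries every choice of

- a set of roots, with a map from the individuals onto it;
- sorts and labels for the roots and for the edges between them;
- a winning list state for each root and each sort, in agreement with these labels.

For each choice it checks Definition 5.1 at the roots, using the tallies for Property 3. It also checks a system of strict and non-strict linear constraints. The unknowns are the degrees between roots and the values at the tops of the summation trees. The degrees must respect inverses and inclusions and lie in their regions. The top values must lie in their cells. The resulting counts at the roots must lie in their regions, where the region $\{B\}$ is read as a lower bound on the sum. The algorithm accepts if some choice passes both checks.

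**Theorem 5.8.** *Let $\Theta$ be a balanced counting signature. Over witnessed models, consistency and entailment of assertions for knowledge bases over $\Theta$ are ExpTime-complete. Every consistent knowledge base over $\Theta$ has a finitely valued model.*

**Proof.** If $\mathcal K$ is consistent, Lemmas 5.4(3) and 5.7(1) provide a choice that is accepted. Conversely, take an accepted choice and a solution of its linear system, and attach the trees of Lemma 5.7(2). This gives a tableau with a weighting. Only finitely many degrees and counts are not covered by that lemma, and they lie in their regions. So the weighting is $\delta$-correct for a small rational $\delta>0$. By Lemma 5.4, $\mathcal K$ is consistent and has a finitely valued model.

The game is solved in exponential time by Lemma 2.2. There are exponentially many choices, and each linear system has polynomial size. Entailment reduces to inconsistency.

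For hardness, read a classical $\mathcal{ALC}$ knowledge base over uncounted roles with every axiom at degree 1. A classical model is also a fuzzy model. Conversely, cut a witnessed fuzzy model at degrees above $1/2$. By induction, every concept in negation normal form that had value 1 holds in the cut. So hardness follows from the classical case (Schild, 1991). ∎

## 6. Undecidability over Unbalanced Signatures

Now let $\Theta$ be unbalanced. We select counted roles $R_1,\dots,R_d$ as follows.

- If some component has at least three roles, let $d=3$. Choose three roles such that $R_2$ is comparable with $R_1$ and with $R_3$. If they form a chain, let $R_2$ be the middle one.
- Otherwise, take an unbalanced component. Then $d\le2$, and we assume $R_1\sqsubseteq^*R_2$ if $d=2$.

We first show that knowledge bases can simulate grammars over vectors in $\mathbb R^d$. We then show that these grammars can copy and rescale a number, which is enough to run a counter machine.

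### 6.1 Vector Grammars

The *basic hyperplanes* of $\mathbb R^d$ are those given by $v(i)=0$ or by $v(i)=v(i+1)$.

**Definition 6.1 (Vector Grammar).** A *vector grammar* has a start symbol and finitely many productions $X\to Y_1\dots Y_k$. Each production constrains a vector $v_0$ for $X$ and vectors $v_1,\dots,v_k$ for its children, in one of five ways.

- (G1) $k=0$, and there is no constraint.
- (G2) $k=0$, and $v_0$ is a given rational vector.
- (G3) $k\in\{1,2\}$, and $v_0=v_1+\dots+v_k$.
- (G4) $k=1$, and $v_0=v_1$ lies in a given basic hyperplane.
- (G5) Distinct sorts $c_0,\dots,c_k$ and a set $I$ of counters of the selected roles are given. The profile with $v_0$ at $c_0$, with $-v_j$ at $c_j$ for $j\ge1$, and with 0 elsewhere is annulled by $I$. This kind is used only when $d\le2$.

A *run* is a possibly infinite derivation tree from the start symbol, with vectors that satisfy all constraints. It is *$M$-bounded* if all coordinates have absolute value at most $M$.

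**Lemma 6.2.** *From a vector grammar and an integer $M\ge1$, one can compute a knowledge base over $\Theta$ with the following properties. It is consistent if the grammar has an $M$-bounded run. If it has any model, witnessed or not, the grammar has a bounded run. Its TBox is empty, its assertions all use $\ge$, and apart from sigma-counts and sorts it uses only $\mathcal{SHIN}$ concepts.*

**Proof.** We may assume that $M$ bounds the constants of the grammar. By inserting productions (G3) with $k=1$, we may also assume that (G5) is never used at the start or twice in succession. Put $\eta=1/(25M)$.

For each production $\pi$, choose a *base* $b^\pi\in\{0.7,0.8,0.9\}^d$ that strictly increases along strict role inclusions. There is one exception: if $\pi$ restricts to $v(i)=v(i+1)$, we take $b^\pi(i)=b^\pi(i+1)$. The choice of $R_2$ makes this possible.

Each node of a run will be an element, and a further element, called a *joint*, will lie between a node and each of its children. For $\ell\in\{0,1\}$, nodes are marked by concept names $A_{\pi,\ell}$. Joints are marked by names $J_{\pi,j,\pi',\ell}$, where $\pi'$ is a production for the $j$-th child of $\pi$. One more name, $J_0$, marks the individual $a$.

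We first use a TBox. Each requirement below is written as graded inclusions $\langle A\sqsubseteq C\rangle\ge n$, where $A$ is a marker and $n\ge0.6$. Such an inclusion forces $C\ge n$ wherever $A>1/2$, and we then say that $A$ *holds*. "Exactly $k$ $R$-neighbours" stands for ${\ge}k\,R$ at degree $0.6$ together with ${\le}k\,R$ at degree 1. An equation $\#\kappa=t$ stands for $\Sigma_{\ge t}\kappa\sqcap\Sigma_{\le t}\kappa$ at degree 1. Distinct markers exclude each other at degree 1.

If $\pi$ has $k$ children and base $b$, then $A_{\pi,\ell}$ requires the following.

- There are exactly $k+1$ $R_i$-neighbours, for each $i$.
- $\exists R_1.\bigsqcup_{\pi'}J_{\pi,j,\pi',\ell}$ has degree at least $0.6$, for $1\le j\le k$. An empty disjunction is $\neg\top$.
- For (G2) with constant $u$: $\#(R_i,\mathbf S)=b(i)+\eta u(i)$ for each $i$.
- For (G3) and (G4): $\#(R_i,\mathbf S)=(k+1)\,b(i)$ for each $i$.
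- For (G4) with the hyperplane $v(i)=0$: in addition, ${\ge}2\,R_i$ has degree at least $b(i)$.
- For (G5): $\#(R_i,P)=b(i)\cdot|P\cap\{c_0,\dots,c_k\}|$ for each $(R_i,P)\in I$.

The marker $J_{\pi,j,\pi',\ell}$ requires the following.

- There are exactly two $R_i^-$-neighbours, and $\#(R_i^-,\mathbf S)=b^\pi(i)+b^{\pi'}(i)$, for each $i$.
- $\exists R_1^-.A_{\pi',1-\ell}$ has degree at least $0.6$.
- The sort is the $c_j$ of $\pi$ if $\pi$ is of kind (G5), and the $c_0$ of $\pi'$ if $\pi'$ is of kind (G5).

The ABox consists of $(a:J_0)\ge1$ and $(a:\exists R_1^-.\bigsqcup_\pi A_{\pi,0})\ge0.6$, where $\pi$ ranges over the productions of the start symbol.

*From a model to a run.* At a node, the sets of $R_i$-neighbours with positive degree all have the same finite size, and those of comparable roles are nested. So they coincide. The same holds for the $R_i^-$-neighbours of a joint.

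Start from $a$ and follow the existential restrictions. The markers show that the element from which we arrive differs from those required next, and that these differ from each other. So together they are all the neighbours.

To a node $x$ with production $\pi$, entered from $y$, assign the vector $v$ defined by $R_i^{\mathcal I}(x,y)=b^\pi(i)+\eta v(i)$. Let $y_j$ be its $j$-th joint, and let $v_j$ be the vector of the node below $y_j$. The equation at $y_j$ gives
$$R_i^{\mathcal I}(x,y_j)=b^\pi(i)-\eta v_j(i).$$
The equations at $x$ now give (G2), (G3), (G5) and the equality $v_0=v_1$ in (G4).

For the hyperplane $v(i)=0$, the two degrees are at least $b(i)$ and add up to $2b(i)$, so both equal $b(i)$. For $v(i)=v(i+1)$, two comparable roles have the same count at $x$, so they agree on both edges. We thus obtain a run, and it is $1/\eta$-bounded.

*From a run to a model.* Take an $M$-bounded run. Subdivide its edges by joints, put $a$ above its root, and interpret the markers crisply. Give joints the required sorts, and define $R_i$ from nodes to adjacent joints, and from the root to $a$, by the two formulas above.

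Every degree is within $0.04$ of its base, and at a production for $v(i)=v(i+1)$ the two tied degrees are equal. So the inclusions between the $R_i$ hold. For any role $T$, a node $x$ and an adjacent $y$, put
$$T^{\mathcal I}(x,y)=\max\bigl(\{0\}\cup\{R_i^{\mathcal I}(x,y):R_i\sqsubseteq^*T\}\bigr),\qquad T^{\mathcal I}(y,x)=(T^-)^{\mathcal I}(x,y).$$
All other degrees are 0. This is a locally finite model, and so it is witnessed.

*Removing the TBox.* Add a fresh transitive role $U$ with $R_1\sqsubseteq U$ and $R_1^-\sqsubseteq U$. Replace each inclusion $\langle A\sqsubseteq C\rangle\ge n$ by
$$\bigl(a:\forall U.(\neg A\sqcup(C\sqcap D_n))\bigr)\ge n,$$
where $D_n$ is a fresh concept name. Every element visited above, including $a$, is a $U$-successor of $a$ to a degree above $1/2$. So the extraction of a run is unchanged. In the constructed model, let $U$ be constantly 1 and let $D_n$ be constantly $n$. The filler of $\forall U$ then takes only the values $n$ and 1, so the model remains witnessed. ∎

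### 6.2 Copying and Rescaling

We identify a number $x$ with the vector $(x,0,\dots,0)$. A *gadget* is a finite tree of productions with some open leaves. It computes a map if, for each number at its root, it has exactly one assignment of vectors, and this assignment puts the values of the map at the open leaves.

**Lemma 6.3.** *There are gadgets for $x\mapsto(x,x)$ and for $x\mapsto\beta x$, where $\beta\ge2$ is rational. All their vectors are linear functions of $x$.*

**Proof.** Let $L$ be a line that is an intersection of basic hyperplanes. We can add an arbitrary vector of $L$ to the current vector: use (G3), restrict one child to $L$ by (G4), and close that child by (G1). If we then restrict the other child to a basic hyperplane that does not contain $L$, we obtain the *projection* onto that hyperplane along $L$.

*Copying.* Let $d\ge2$, and keep any third coordinate at 0. A projection turns $(x,0)$ into $(x,x)$.Split this by (G3) and (G4) into a vector on each coordinate axis, that is, into $(x,0)$ and $(0,x)$. Two more projections turn $(0,x)$ into $(x,x)$ and then into $(x,0)$.

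Let $d=1$. By Lemma 4.2(2), there are two qualifiers $P,P'$ that are neither disjoint nor nested. Choose $c_0\in P\cap P'$, $c_1\in P\setminus P'$ and $c_2\in P'\setminus P$. With these two counters, (G5) says that $v_0=v_1=v_2$.

*Rescaling for $d=3$.* Project successively along $(0,1,0)$, $(0,1,1)$, $(1,1,1)$ and $(0,1,0)$, onto the hyperplanes $v(1)=v(2)$, $v(2)=0$, $v(3)=0$ and $v(2)=0$. This gives
$$(x,0,0)\mapsto(x,x,0)\mapsto(x,0,-x)\mapsto(2x,x,0)\mapsto(2x,0,0).$$

*Rescaling for $d\le2$.* Take a rational $I$-elementary profile $w$ that violates balance. By Lemma 4.2(1), it is nonzero at two or more sorts. So there are sorts $c_0\ne c_1$ and forms $f_0,f_1$ with
$$0<|f_0(w_{c_0})|<|f_1(w_{c_1})|.$$
Let $c_2,\dots,c_k$ be the other sorts at which $w$ is nonzero. Use (G5) with these sorts and with $I$. Use (G4) above and below it to force to zero every entry that is zero in $w$, and close the children $2,\dots,k$ by (G1). Since $w$ is elementary, the solutions are exactly $v_0=\tau w_{c_0}$ and $v_j=-\tau w_{c_j}$, for $\tau\in\mathbb R$.

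For $d=1$, this already multiplies the input by a number $\lambda$ with $|\lambda|>1$.

For $d=2$, we convert the input and the output. If $f_0=s$, first turn $(x,0)$ into $(x,x)$. In every case $f_0$ now has the value $\pm x$. Add an arbitrary vector of $\ker f_0$, and feed the result to the construction above. This forces $\tau=\pm x/f_0(w_{c_0})$.

If $f_1\ne s$, project $v_1$ along $\ker f_1$ onto the first axis. If $f_1=s$, project it along $\ker f_1$ onto the diagonal, and then along the second axis onto the first. The output is $\pm\tau f_1(w_{c_1})$. This is again $\lambda x$ for a rational $\lambda$ with $|\lambda|>1$.

Repeating the gadget a sufficiently large even number of times gives $\beta\ge2$. ∎

### 6.3 Simulating Counter Machines

We now write grammars for sets of numbers. For expressions $X$ and $Y$, the expression $X+Y$ denotes (G3) with both children restricted to the first axis. The expression $X\cap Y$ denotes copying, and $X/\beta$ denotes passing $\beta x$ to $X$.

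**Lemma 6.4.** *From a two-counter machine one can compute a vector grammar and a bound $M$ with the following properties. If the machine does not halt, the grammar has an $M$-bounded run. If it halts, the grammar has no bounded run.*

**Proof.** For a rational $c$, introduce a symbol with the two alternatives
$$G(c)\to c\ \mid\ G(c)/\beta^4 .$$
The numbers that have a bounded derivation from $G(c)$ are $c\beta^{-4k}$ for $k\ge0$, and 0. Indeed, an infinite derivation is bounded only for 0.

Put $z_i(m)=\beta^{-2m-i}$ for $i\in\{1,2\}$. We encode the counter values $(m_1,m_2)$ by $z_1(m_1)+z_2(m_2)$. The exponent of $z_i(m)$ modulo 4 determines $i$ and the parity of $m$. Since $\beta\ge2$, a finite sum of distinct powers of $\beta$ determines its terms.

For parities $p=(p_1,p_2)$, let $F_p=G(z_1(p_1))+G(z_2(p_2))$. There is a symbol $X_{q,p}$ for each state $q$ and each $p$. Its alternatives are as follows, where $j$ denotes the index other than $i$.

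- Suppose that $q$ can change counter $i$ by $\epsilon=\pm1$ and move to $q'$. Let $p'$ be $p$ with the $i$-th parity flipped. Let $m\ge0$ be the least number of parity $p_i$ with $m+\epsilon\ge0$. Add
$$X_{q,p}\to(X_{q',p'}\cap F_{p'})+G\bigl(z_i(m)-z_i(m+\epsilon)\bigr).$$
- Suppose that $q$ moves to $q'$ when counter $i$ is zero, and that $p_i=0$. Add
$$X_{q,p}\to X_{q',p}\cap\bigl(z_i(0)+G(z_j(p_j))\bigr).$$

Halting states have no alternatives. The start symbol restricts its vector to the first axis and derives $(z_1(0)+z_2(0))\cap X_{q_0,(0,0)}$, where $q_0$ is the initial state.

An infinite computation gives a run in which all numbers passed between gadgets lie in $[-1,1]$. By Lemma 6.3, this run is $M$-bounded for a computable $M$.

Conversely, take a bounded run. Suppose that $X_{q,p}$ carries the code of $(m_1,m_2)$, whose parities are $p$. If the second alternative is used, uniqueness of the terms gives $m_i=0$, and the same code is passed on.

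Suppose that the first alternative is used. Then
$$z_1(m_1)+z_2(m_2)+y^-=w_1+w_2+y^+ .$$
Here $w_1+w_2$ is the number passed to $X_{q',p'}$, and $w_l$ is derived from $G(z_l(p'_l))$. The pair $(y^+,y^-)$ is $(0,0)$ or $(z_i(k),z_i(k+\epsilon))$, for some $k\ge m$ of parity $p_i$.

On each side, the nonzero terms are powers of $\beta$ with distinct exponents modulo 4. The only term on the right in the residue class of $z_i(m_i)$ is $y^+$. So $k=m_i$, and in particular a decremented counter was positive. It follows that $w_i=z_i(m_i+\epsilon)$ and $w_j=z_j(m_j)$.

The run therefore follows the computation. Since halting states have no alternatives, the machine does not halt. ∎

**Theorem 6.5.** *Over every unbalanced counting signature, consistency is undecidable. This holds for witnessed and for arbitrary models, with an empty TBox, with assertions that use only $\ge$, and with $\mathcal{SHIN}$ concepts apart from sigma-counts and sorts.*

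**Proof.** By Lemmas 6.2 and 6.4, we can compute from a two-counter machine a knowledge base that has a witnessed model if the machine does not halt, and no model at all if it halts. ∎

Theorems 5.8 and 6.5 together give the dichotomy. Lemma 4.2 makes it explicit in the main cases.

**Corollary 6.6.** *Consider consistency over witnessed models, for a fixed counting signature.*

1. *With unqualified counts, it is ExpTime-complete if every component has at most two roles, and undecidable otherwise.*
2. *Suppose that no two counted roles are comparable. It is ExpTime-complete if the qualifiers of each role form a union of two laminar families. It is undecidable if some role has three qualifiers whose eight Boolean cells are all nonempty.*

**Remark 6.7.** The proof also bears on the warning of Stoilos et al. (2007) about other operators. Suppose that we add, instead of sigma-counts, a second kind of at-least restriction, which combines its $k$ degrees by the Łukasiewicz t-norm. At an element with exactly $k$ neighbours, its value is $\max(0,\#(R,\mathbf S)-k+1)$. For $d=3$, our construction only requires counts at elements with $k\le3$ neighbours, and the required values lie in $(k-1,k)$. Once the markers are made crisp by $\langle\top\sqsubseteq A\sqcup\neg A\rangle\ge1$, each such requirement is expressed by two graded inclusions. So this addition alone makes $\mathrm f_{KD}$-$\mathcal{SHIN}$ with graded inclusions undecidable.

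## 7. Related Work

Yen and Bonissone (1990) and Yen (1991) used sigma-counts in a small language, for which Yen gave a structural subsumption algorithm. Sánchez and Tettamanzi (2006) studied fuzzy quantifiers without inverse or transitive roles, and computed satisfiability intervals for concepts. The tableau algorithms of Straccia (2001) and Stoilos et al. (2007) use only minimum, maximum and complement. Our fuzzy tableaux and the treatment of transitivity follow the latter paper, and graded inclusions are those of Straccia (2005). We know of no earlier decision procedure for sigma-counts in the presence of inverse roles.

Other decidable logics with infinitely many degrees and general inclusions do not add variable degrees. The Gödel logic of Borgwardt and Peñaloza (2015) compares them, and the logic of Gebhart, Schröder and Wild (2025) shifts them by constants. Arithmetic connectives lead to undecidability with general inclusions (Cerami & Straccia, 2013; Borgwardt et al., 2015) or with transitivity (Vidal, 2021). In Theorem 6.5 the connectives are those of the decidable logic, and all concept names that carry information in the intended model are crisp.

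For crisp logics, arithmetic on the numbers of neighbours has been studied by Baader, Bednarczyk and Rudolph (2020) and by Bednarczyk, Orłowska, Pacanowska and Tan (2021). There an edge carries no number that its two ends must share. Aggregating concrete values, or mixing them with cardinalities, is known to cause undecidability (Baader & Sattler, 2003; Baader, Borgwardt, De Bortoli, & Koopmann, 2025).

Several of our techniques have precedents.

- Rounding subject to two laminar families of sums is classical. See Budish, Che, Kojima and Milgrom (2013).
- The condition on elementary profiles is a form of the equimodularity of Chervet, Grappe and Robert (2021). The integrality argument in Lemma 4.3 is of the kind used in that theory.
- Our cells resemble the clock regions of Alur and Dill (1994).
- The leak condition resembles the capacity games of Bertrand, Dewaskar, Genest and Gimbert (2017).
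- The idea of editing digits by sums and intersections of sets is due to Jeż and Okhotin (2010), who worked with natural numbers.

## 8. Conclusions and Future Work

We have classified all two-way counting signatures for fuzzy $\mathcal{SHIQ}$ with the Kleene–Dienes operators, over witnessed models. When a signature is balanced, sums can be rounded along the branches of a forest, and reasoning has the complexity of the crisp logic. When it is not, sums can copy and rescale a degree, and consistency is undecidable. No intermediate complexity occurs.

Three extensions remain open. Nominals destroy the forest shape on which Lemma 4.4 depends. If some roles may be counted in one direction only, they impose one-sided constraints that our gadgets do not classify. Finally, pointwise subsumption between concepts with sigma-counts involves an unknown threshold. Theorem 5.8 decides entailment for each given threshold, but not the existence of a separating one.
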